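# Label Ranking Is as Easy as Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In label ranking, each training input carries one label among $K$, and all $K$ labels must be ordered by posterior probability. We prove that this task reduces to multiclass classification with only a logarithmic loss in the rate, provided that rate is not faster than $n^{-1/2}$. Take any classification algorithm whose excess risk from $m$ examples is at most $(\kappa a/m)^\gamma$, with $\gamma\le 1/2$, on each subproblem obtained by keeping $a$ labels and a region of the input space. Polynomially many calls to it produce a single ranking rule whose top-$k$ excess risk is at most $(\kappa K/n)^\gamma$, up to logarithmic factors, for every $k$. No noise condition is needed, and nothing is assumed about the complexity of the rankings. The exponent $1/2$ is a sharp threshold: classification may converge at rate $1/n$ while ranking is harder by a polynomial factor in $K$. As an application, we determine the minimax ranking rate up to logarithms when the pairwise Bayes rules lie in a given VC class that contains a halfspace and is invariant under translation and sign change.

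## 1 INTRODUCTION

Let $(X,Y)$ be a random pair with unknown law $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$ and $K\ge3$. Put $\eta_y(x)=\mathbb P\{Y=y\mid X=x\}$. From $n$ independent copies of $(X,Y)$, multiclass classification seeks the label with the largest $\eta_y(x)$. *Label ranking* seeks a rule $s:\mathcal X\to\mathfrak S_K$ that orders all the labels by decreasing $\eta_y(x)$. Writing $\mathrm{Top}_k(s(x))$ for the $k$ labels placed first, we assess $s$ through
$$W_k(s)=\mathbb P\{Y\notin \mathrm{Top}_k(s(X))\},\qquad \mathcal E_k(s)=W_k(s)-\min_{s'}W_k(s'),\qquad 1\le k<K .$$
The quantity $\mathcal E_1$ is the usual excess risk of classification. All the $\mathcal E_k(s)$ vanish if and only if $s$ sorts the posterior probabilities almost surely.

Clémençon and Vogel (2020) formulated this problem and placed it between classification and estimation of $\eta$. They analysed the One-Versus-One (OVO) method over a VC class, under a noise condition of exponent $\alpha$ and a lower bound on all the sums $\eta_y+\eta_{y'}$. Up to logarithms and bias, their bound on $\mathcal E_k$ has order $\binom Kk k(K-k)\,n^{-\alpha/(2-\alpha)}$. Fotakis et al. (2022) extended this analysis to incomplete rankings. These works leave a basic question open: does ordering all the labels take more data, or a different kind of algorithm, than finding the best one?

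To our knowledge, existing tools do not answer it. Surrogate analyses relate $\mathcal E_k$ to a surrogate risk, which an accurate classifier need not control (Yang and Koyejo, 2020; Cortes et al., 2024). Uniform convergence involves the VC dimension of the top-$k$ sets (see Raman et al., 2023), which can exceed the complexity of classification by a factor of order $k$ (Remark 8). The sharp rates recently obtained for list learning compare a list with one hypothesis, or a tuple of hypotheses, from a given class (Pabbaraju, 2026; Li et al., 2026). The reductions of Ailon and Mohri (2008) and Beygelzimer et al. (2009) lead to binary problems and do not compare ranking with multiclass classification.

We answer the question by a reduction that treats the multiclass algorithm as a black box. It preserves every rate of exponent $\gamma\le1/2$, including its dependence on $K$ whenever that dependence is at least linear. We also show that neither of these two restrictions can be removed.

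Several ingredients are borrowed. Training a classifier only on the inputs where it will be consulted is the principle of the filter tree (Beygelzimer et al., 2009). Sampling at rate $1/k$ to turn the first $k$ levels into a top level comes from Clarkson and Shor (1989). Selection by repeated approximate halving goes back to Ajtai et al. (1983) and Pippenger (1991), and counting faulty comparisons on zero-one inputs to Yao and Yao (1985). The new step is to share multiclass classifiers among input-dependent comparisons, so that the number of classifiers grows only as fast as the probability of consulting them shrinks.

Section 2 describes the risks and the hypothesis on the classifier. Section 3 gives the reduction, its guarantees and the lower bounds. Section 4 treats the pairwise model underlying OVO, and Section 5 concludes. All proofs are in the Appendix.

## 2 PRELIMINARIES

The letters $c,C$ denote positive absolute constants that may change from line to line. Algorithms may be randomized and are assumed jointly measurable. We write $\eta_A=\sum_{y\in A}\eta_y$.

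### 2.1 From Rankings to Lists

A *$k$-list* is a measurable map $T$ from $\mathcal X$ to the $k$-element subsets of $\mathcal Y$. Its excess risk $\mathcal E_k(T)$ is defined as above. For sets $T,U$ of labels and $0<\theta<1$, put
$$\delta_U(T)=\min\{|T|,|U|\}-|T\cap U|,\qquad U_\theta(x)=\{y:\eta_y(x)>\theta\}.$$
We have $\eta_T=\int_0^1|T\cap U_\theta|\,d\theta$, and an optimal $k$-list meets every $U_\theta$ in $\min\{k,|U_\theta|\}$ labels. Hence
$$\mathcal E_k(T)=\mathbb E\int_0^1\delta_{U_\theta(X)}(T(X))\,d\theta. \tag{1}$$

**Remark 1** (ON THE RISK). The $\mathcal E_k$ control all positional criteria. If placing $Y$ at position $k$ earns $d_k$, with $1\ge d_1\ge\dots\ge d_K\ge0$, the regret is $\sum_k(d_k-d_{k+1})\mathcal E_k$. This covers the reciprocal rank and the discounted cumulative gain. Moreover, $\sum_k\mathcal E_k$ is the expected Kendall distance to the optimal ranking when an inverted pair has weight $|\eta_y-\eta_{y'}|$. The unweighted distance admits no uniform bound without a noise condition.

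### 2.2 Classification Subproblems

For measurable $R\subset\mathcal X$ and $A\subset\mathcal Y$ with $P(R\times A)>0$, let $P_{R,A}$ be the law of $(X,Y)$ given $X\in R$ and $Y\in A$. The OVO subproblems correspond to $R=\mathcal X$ and $|A|=2$. The excess risk of $g:\mathcal X\to A$ under $P_{R,A}$ is $\mathrm{Reg}(g;R,A)/P(R\times A)$, where
$$\mathrm{Reg}(g;R,A)=\mathbb E\Big[\mathbb I\{X\in R\}\Big(\max_{y\in A}\eta_y(X)-\eta_{g(X)}(X)\Big)\Big].$$
A *learner* takes a label set $A$ and a possibly empty sample from $\mathcal X\times A$, and returns a classifier $\mathcal X\to A$.

**Assumption 2.** There are $\gamma\in(0,1]$, $\kappa\ge1$ and a finite measure $\nu$ on $\mathcal X\times\mathcal Y$, of total mass $\beta$, with the following property. For every subproblem $P_{R,A}$ and every $1\le m\le n$, the learner trained on $m$ examples from $P_{R,A}$ has expected excess risk at most
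$$\Big(\frac{\kappa|A|}{m}\Big)^{\gamma}+\frac{\nu(R\times A)}{P(R\times A)} .$$

The assumption concerns top-1 prediction only. On the full problem it gives the classification rate $(\kappa K/n)^\gamma+\beta$. The measure $\nu$ accounts for model bias.

**Remark 3** (ON THE ASSUMPTION). The Bayes rule $\arg\max_{y\in A}\eta_y$ does not depend on $R$. Uniformity in $R$ is therefore automatic for guarantees that hold for all input distributions. For instance, suppose that for each $A$ this rule lies in a class of Natarajan dimension at most $d|A|$. Then empirical risk minimization satisfies Assumption 2 with $\gamma=1/2$, $\kappa=Cd\log K$ and $\nu=0$ (Shalev-Shwartz and Ben-David, 2014, Theorem 29.3). If these classes contain only the Bayes rules of another posterior $\eta'$, one may take $\nu(dx,y)=|\eta_y(x)-\eta'_y(x)|P_X(dx)$.

## 3 LABEL RANKING BY POOLING

### 3.1 Label Ranking as List Prediction

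Lists learned separately need not be nested. They can be made so without data.

**Lemma 4.** *From $k$-lists $T_k$, $1\le k<K$, one can compute pointwise a ranking rule $s$ such that, for every $P$ and every $k$,*
$$\mathcal E_k(s)\le\sum_{j\in\mathcal K_k}\mathcal E_j(T_j).$$
*Here $\mathcal K_k\subset\{1,\dots,2k\}$ depends only on $k$ and $K$, and $|\mathcal K_k|\le2\log_2(2k)$.*

### 3.2 The Pooling Approach

To learn a $k$-list, we maintain sets $I(x)\subset J(x)$ whose sizes $l<k<r$ do not depend on $x$. Labels in $I(x)$ are accepted, labels outside $J(x)$ are rejected, and the *band* $B(x)=J(x)\setminus I(x)$ is undecided. Two labels of the band are compared by a classifier trained on a random *pool* of labels containing both.

> **POOLING APPROACH TO LABEL RANKING**
>
> **Inputs.** A learner and $n$ examples.
>
> For each $k<K$, start from $I=\emptyset$ and $J=\mathcal Y$, and repeat the following *stage*.
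>
> 1. (CUT.) Put $b=r-l$. If $r-k\ge k-l$, this is a *rejection stage* and $p=\lfloor (k+r)/2\rfloor$. Otherwise it is an *acceptance stage* and $p=\lceil(l+k)/2\rceil$. Let $S(x)$ consist of the $p-l$ labels of $B(x)$ with smallest index.
>
> 2. (ROUNDS.) Repeat $\tau=\lceil512\log n\rceil$ times, each time with a fresh batch of examples:
>    - Draw $M=\lceil r/b\rceil$ independent uniform colourings $\chi_i:\mathcal Y\to\{1,\dots,16r\}$. The pools are the sets $A_{ij}=\chi_i^{-1}(j)$.
>    - A *collision* at $x$ is a pair $(i,\{y,y'\})$ with $y\ne y'$ in $B(x)$ and $\chi_i(y)=\chi_i(y')$. It is a *match* if $y\in S(x)$, $y'\notin S(x)$, and no other collision involves $y$ or $y'$. Its pool has index $(i,\chi_i(y))$.
>    - Let $R_{ij}$ be the set of $x$ having a match with pool index $(i,j)$. For each nonempty pool, train $g_{ij}:\mathcal X\to A_{ij}$ on the examples of the batch that lie in $R_{ij}\times A_{ij}$.
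>    - For each match at $x$ whose classifier predicts $y'$, replace $y$ by $y'$ in $S(x)$.
>
> 3. (UPDATE.) If $p=k$, return $T_k=I\cup S$. Otherwise replace $J$ (rejection) or $I$ (acceptance) by $I\cup S$.
>
> **Output.** The rule $\widehat s$ obtained from $T_1,\dots,T_{K-1}$ by Lemma 4.

Each stage halves $r-k$ or $k-l$, rounding down, so there are at most $2\log_2K$ stages. We use batches of size $n'=\lfloor n/(2\tau\log_2K)\rfloor$ and reuse the same data for all $k$. At a new point, the sets are computed by replaying the rounds.

The procedure calls the learner $O(K^3\log K\log n)$ times. Apart from training and evaluating the classifiers, it runs in polynomial time. It does not need to know $\kappa$, $\gamma$ or $\nu$.

### 3.3 Statistical Guarantees

Define
$$\psi_\gamma(k,t)=\begin{cases}t^\gamma&\text{if }\gamma\le1/2,\\ \min\{\sqrt t,\;k^{2\gamma-1}t^\gamma\}&\text{if }\gamma>1/2.\end{cases}$$

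**Theorem 5.** *Let $n\ge2$ and suppose that Assumption 2 holds. Then, for every $k<K$,*
$$\mathbb E\,\mathcal E_k(\widehat s)\le C\log(2k)\,\log K\;\Big(\psi_\gamma(k,t)+\beta\Big),\qquad t=\frac{\kappa K\log K\log n}{n}.$$

The threshold $1/2$ arises as follows. In a stage of relative width $w=b/r$, the pools have total size $O(K/w)$, while their training regions have total probability about $w$. A round therefore costs about $w^{1-\gamma}(t/w)^\gamma$. This stays below $t^\gamma$ as the band shrinks exactly when $\gamma\le1/2$.

For a family $\mathcal P$ of distributions, define the minimax risks of classification and ranking:
$$\mathfrak C_n(\mathcal P)=\inf_{\widehat s}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_1(\widehat s),\qquad \mathfrak R_n(\mathcal P)=\inf_{\widehat s}\sup_{P\in\mathcal P}\max_k\mathbb E\,\mathcal E_k(\widehat s).$$
Call $\mathcal P$ *stable* if it contains all subproblems of its members. Let $\mathcal P_A$ consist of the members under which $Y\in A$ almost surely.

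**Corollary 6.** *Let $\mathcal P$ be stable and $\gamma\le1/2$. Suppose that $\mathfrak C_m(\mathcal P_A)\le(d(|A|)/m)^\gamma$ for all $A$ and $m$, where $d$ is superadditive and $d(1)\ge1$. Then, for $n\ge 2$,*
$$\mathfrak C_n(\mathcal P)\le\mathfrak R_n(\mathcal P)\le C\log^2K\,\Big(\frac{d(K)\log K\log n}{n}\Big)^\gamma .$$

Thus, if $(d(K)/n)^\gamma$ is the minimax rate of classification, it is also that of ranking, up to logarithms.

### 3.4 Lower Bounds

The next result applies to all ranking algorithms, whether or not they are reductions.

**Theorem 7.** *Let $\mathcal X=\mathbb R$, $\kappa\ge20\log K$, $n\ge\kappa K$ and $t_0=\kappa K/n$.*

*(i) There are a family $\mathcal P$ and a learner, independent of $n$, satisfying Assumption 2 with $\gamma=1$ and $\nu=0$, such that for every $k\le K/2$,*
$$\inf_{\widehat s}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_k(\widehat s)\ge\frac1{256}\min\{\sqrt{t_0},\,kt_0\}.$$

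*(ii) Let $k=\lfloor K/2\rfloor$ and suppose that $kt_0^{1/4}\ge20$. There are a family $\mathcal P$ and a learner satisfying the inequality of Assumption 2 for $R=\mathcal X$, with $\gamma=1/2$ and $\nu=0$, such that*
$$\inf_{\widehat s}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_k(\widehat s)\ge t_0^{1/4}/160 .$$

Part (i) matches both branches of $\psi_1$. Since excess risks are at most one, the same family satisfies Assumption 2 for every $\gamma\le1$. When $t_0\asymp k^{-2}$, its ranking risk exceeds $t_0^\gamma$ by a factor of order $k^{2\gamma-1}$. Hence Corollary 6 fails for every $\gamma>1/2$. Part (ii) shows that the regions $R$ are essential: guarantees on label subsets alone do not suffice.

**Remark 8** (ON THE NUMBER OF LABELS). The construction behind Theorem 7 gives two further facts. With a single input point, one example suffices for optimal classification, while ranking needs order $K$ examples. So a sublinear dependence on $K$ cannot be preserved. With one unknown pair per point, the optimal top-$k$ sets shatter order $k\kappa K$ input-label pairs. So a direct VC bound loses a factor $k$ in sample size.

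## 4 APPLICATION TO PAIRWISE MODELS

Let $\mathcal G$ be a VC class of functions $\mathbb R^q\to\{-1,+1\}$ that contains a halfspace and is invariant under translation and sign change. Let $\mathcal P(\mathcal G)$ be the family of distributions such that:

- for all $a\neq a'$, some $g\in\mathcal G$ satisfies $g(X)(\eta_a(X)-\eta_{a'}(X))\ge0$ almost surely;
- the nonzero values $\eta_y(X)$ are almost surely distinct.

This is the zero-bias model of Clémençon and Vogel (2020), without their noise condition and with posteriors allowed to vanish.

Call a labelling of finitely many points *separable* if, for all $a\ne a'$, some $g\in\mathcal G$ equals $+1$ on the points labelled $a$ and $-1$ on those labelled $a'$. Let $D(K)$ be the largest $N$ for which there are points $x_1,\dots,x_N$ and two-element sets $Q_i\subset\mathcal Y$ such that every labelling in $\prod_iQ_i$ is separable. It is the Natarajan dimension of a partial concept class, in the sense of Alon et al. (2021).

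**Theorem 9.** *For all $n\ge D(K)$,*
$$c\sqrt{\frac{D(K)}n}\le\mathfrak C_n(\mathcal P(\mathcal G))\le\mathfrak R_n(\mathcal P(\mathcal G))\le C\log^{5/2}K\,\log n\,\sqrt{\frac{D(K)}n}.$$
*The rule attaining the upper bound also satisfies, for all $P\in\mathcal P(\mathcal G)$, $k<K$ and $h\in(0,1]$,*
$$\mathbb E\,\mathcal E_k(\widehat s)\le C\log^2K\,\Big(hP(\Omega_h)+\frac{kD(K)\log K\log^2n}{hn}\Big), \tag{2}$$
*where $\Omega_h$ is the set of $(x,y)$ such that $|\eta_y(x)-\eta_{y'}(x)|<h(\eta_y(x)+\eta_{y'}(x))$ for some $y'\ne y$.*

**Remark 10** (ON THE NOISE CONDITION). The noise condition of Clémençon and Vogel (2020), with $\alpha<1$, gives $P(\Omega_h)=O(K^2h^{\alpha/(1-\alpha)})$. Then (2) yields the rate $n^{-1/(2-\alpha)}$ up to logarithms, with polynomial dependence on $K$ and without knowledge of $\alpha$. This improves on their top-$k$ bound.

Let $\lambda_j(K)$ be the Davenport–Schinzel function: the maximal length of a sequence on $K$ symbols with no equal neighbours and no alternating subsequence of length $j+2$.

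**Proposition 11.**

*(a) For functions on $\mathbb R$ with at most $j\ge1$ sign changes, $\lfloor\lambda_j(K)/2\rfloor\le D(K)\le\lambda_j(K)$.*

*(b) For halfplanes in $\mathbb R^2$, $K-1\le D(K)\le CK\log K$.*

*(c) For halfspaces in $\mathbb R^3$, $\lfloor K^2/4\rfloor\le D(K)\le2K^2$.*

Since $\lambda_1(K)=K$, the minimax ranking rate for decision stumps on the line is $\sqrt{K/n}$ up to logarithms, although there are $\binom K2$ unknown boundaries. The same rate holds for halfplanes, where the class of OVO classifiers has dimension at least of order $K^2$ (Daniely et al., 2012). In dimension three, the rate becomes $K/\sqrt n$.

## 5 CONCLUSION

On stable models whose complexity grows at least linearly with the number of labels, an algorithm that finds the likeliest label can be made to order all the labels. The cost is logarithmic in data and polynomial in computation, as long as the classification rate is no faster than $n^{-1/2}$. Beyond that rate the two problems separate, and we have determined the worst-case price of ranking at the rate $1/n$. We do not know whether the logarithmic factors are necessary.

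## APPENDIX - TECHNICAL DETAILS

### Proof of Lemma 4

Work at a fixed $x$. We build nested sets $T'_k$, starting from $T'_0=\emptyset$ and $T'_K=\mathcal Y$. First treat the powers of two below $K$ in increasing order. Then treat the remaining sizes by recursively bisecting the gaps.

When $k$ is treated, let $l<k<r$ be the nearest sizes already treated, and put $I=T'_l$ and $J=T'_r$. Choose $T'_k$ of size $k$, between $I$ and $J$, with the largest intersection with $T_k$. We claim that, for every $U$,
$$\delta_U(T'_k)\le\delta_U(T_k)+\max\{\delta_U(I),\delta_U(J)\}. \tag{3}$$

If $|U|\ge r$, then $\delta_U(T'_k)=|T'_k\setminus U|\le|J\setminus U|=\delta_U(J)$. If $|U|\le l$, then $\delta_U(T'_k)=|U\setminus T'_k|\le|U\setminus I|=\delta_U(I)$.

Otherwise $\delta_U(I)=|I\setminus U|$ and $\delta_U(J)=|U\setminus J|$. Note that
$$\delta_U(T'_k)-\delta_U(T_k)=|T_k\cap U|-|T'_k\cap U|=|T'_k\setminus U|-|T_k\setminus U|.$$
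By maximality, either $T_k\cap J\subset T'_k$ or $T'_k\subset I\cup T_k$. The difference is at most $|U\setminus J|$ in the first case and at most $|I\setminus U|$ in the second. This proves (3).

Set $\mathcal K_0=\mathcal K_K=\emptyset$ and $\mathcal K_k=\{k\}\cup\mathcal K_l\cup\mathcal K_r$. By induction, $\delta_U(T'_k)\le\sum_{j\in\mathcal K_k}\delta_U(T_j)$. If $2^a\le k<2^{a+1}$, then $\mathcal K_k$ consists of at most $a+2$ powers of two and at most $a$ midpoints, none larger than $2^{a+1}$. The sets $T'_k$ define a ranking, and (1) concludes the proof. ∎

### Proof of Theorem 5

Since $\psi_\gamma(k,t)\ge\min\{1,t\}$, we may assume that $t$ is below a small absolute constant. Then $n'\ge1$ and $\kappa K/n'\le Ct$.

Fix $k$. Given a stage, a point $x$ and a set $U$ of labels, put
$$u=|U\cap B|,\qquad Z=|U\cap S|,\qquad z=\min\big\{|S|,\;u,\;\max(|S|,u)+1-\lceil b/16\rceil\big\}.$$
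Define the *defect* by $\Phi=(z-Z)_+$ if $|U|\le4r$, and $\Phi=0$ otherwise. Only $Z$ changes during the stage, and $\Phi\le u$ at all times.

**Lemma 12.** *For all $x$ and $U$, $\delta_U(T_k(x))$ is at most the sum of the defects at the ends of the stages.*

**Proof.** For $|I|\le j\le|J|$, let
$$v_j(I,J)=|I\cap U|+\min\{j-|I|,\;|U\cap (J\setminus I)|\}.$$
This is the largest intersection with $U$ of a $j$-set between $I$ and $J$. Consider a stage with $|U|\le4r$, and an integer $j\in[l,r]$ with $|j-p|+1\ge b/16$. At the end of the stage,
$$v_j(I,I\cup S)\ge v_j(I,J)-\Phi\ \text{ if }j\le p,\qquad v_j(I\cup S,J)\ge v_j(I,J)-\Phi\ \text{ if }j\ge p. \tag{4}$$
Indeed, $Z\ge z-\Phi$ and $z\ge\min\{|S|,u,\max(|S|,u)-|j-p|\}$.

- If $j\le p$, then $z\ge\min\{j-l,u\}$, and the left side of (4) is $|I\cap U|+\min\{j-l,Z\}$.
- If $j\ge p$, then $z+j-p\ge\min\{j-l,u\}$, and the left side is $|I\cap U|+\min\{Z+j-p,u\}$.

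Suppose first that $|U|\le4k$. Every stage has $r>k$ and $|k-p|+1\ge b/4$, so (4) applies throughout with $j=k$. The value $v_k$ starts at $\min\{k,|U|\}$ and ends at $|T_k\cap U|$, which proves the claim.

Suppose now that $|U|>4k$. While $l=0$ and $r\ge2k$, stages are rejections, with $b=r$ and $r/2\le p\le3r/4$. Hence there is a first stage whose value $r=r_0$ is at most $|U|$. It has $l=0$ and $r_0\ge|U|/2>2k$. Let $p_0$ be its cut and $S_0$ its final set $S$. Take $j=\lfloor7r_0/8\rfloor$.

Earlier stages have $p\ge r_0$, so $p-j\ge p/8\ge b/16$. This stage has $j\ge p_0$ and $j-p_0+1\ge r_0/8$. We may therefore chain (4), starting from $v_j(\emptyset,\mathcal Y)=j$:
$$j-\sum\Phi\le v_j(S_0,J)\le j-|S_0\setminus U|.$$
Finally $T_k\subset S_0$, so $\delta_U(T_k)=|T_k\setminus U|\le|S_0\setminus U|\le\sum\Phi$. ∎

Call a match at $x$ *faulty* if its pool meets $U$ but its classifier predicts a label outside $U$.

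**Lemma 13.** *Fix $x$ and $U$. Let $\Phi$ and $\Phi'$ be the defects before and after a round, and let $F$ be the number of faulty matches in it. Conditionally on the earlier rounds,*
$$\mathbb E\,\Phi'\le(1-1/512)\,\Phi+\mathbb E\,F.$$

**Proof.** We may assume $|U|\le4r$. Call a match between $y\in S$ and $y'\in B\setminus S$ *clean* if its pool $A$ satisfies $A\cap U=\{y'\}$. A match can lower $Z$ only if $y\in U$ and the prediction is $y'\notin U$, in which case it is faulty. A clean match never lowers $Z$, and raises it by one unless it is faulty. So the change in $Z$ is at least the number of clean matches minus $F$. This settles the case $\Phi=0$.

Fix $y\in S\setminus U$, $y'\in U\cap (B\setminus S)$ and $i\le M$. We have $\chi_i(y)=\chi_i(y')$ with probability $1/(16r)$. Condition on this event. There are at most $2Mb\le4r$ other possible collisions involving $y$ or $y'$, and each has probability $1/(16r)$. Each other label of $U$ falls into the pool with probability $1/(16r)$. The collision is thus a clean match with conditional probability at least $1/2$. These events are disjoint for different $i$, so $y$ and $y'$ form a clean match with probability at least $M/(32r)\ge1/(32b)$.

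Suppose that $\Phi>0$. The sets $S\setminus U$ and $U\cap(B\setminus S)$ have sizes $|S|-Z$ and $u-Z$. Both are at least $\Phi$, and the larger is at least $\max(|S|,u)-z+1\ge b/16$. Before the colourings are drawn, mark $\Phi$ labels in the smaller set. Let $G$ count the clean matches involving a marked label. Distinct matches involve distinct labels, so $G\le\Phi$, and therefore $\Phi'\le\Phi-G+F$. It remains to note that
$$\mathbb E\,G\ge\Phi\cdot\frac b{16}\cdot\frac1{32b}=\frac{\Phi}{512}.\qquad∎$$

This argument does not require the classifiers' errors to be independent of the colourings.

**Lemma 14.** *For a given stage, put $w=b/r$ and $\bar m=\mathbb E\,\eta_{B(X)}(X)$, where $X$ is independent of the training. In each round of this stage,*
$$\mathbb E\sum_{i,j}\mathrm{Reg}(g_{ij};R_{ij},A_{ij})\le C(\bar m+w)^{1-\gamma}(t/w)^\gamma+\beta .$$

**Proof.** Condition on the earlier rounds and on the colourings. Put $\pi_{ij}=P(R_{ij}\times A_{ij})$, and discard the terms with $\pi_{ij}=0$, whose regret is zero. The training set of $g_{ij}$ has size $m\sim\mathrm{Bin}(n',\pi_{ij})$. Given $m$, it is an i.i.d. sample from $P_{R_{ij},A_{ij}}$.

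In Assumption 2 we may replace $1/m$ by $2/(m+1)$. The resulting bound also holds for $m=0$, because $\kappa\ge1$. Since $\mathbb E[1/(m+1)]\le1/(n'\pi_{ij})$, Jensen's inequality bounds the conditional expected regret by
$$\pi_{ij}^{1-\gamma}\big(2\kappa|A_{ij}|/n'\big)^\gamma+\nu(R_{ij}\times A_{ij}). \tag{5}$$

Now fix $(x,y)$ and count the sets $R_{ij}\times A_{ij}$ that contain it. If $y\in B(x)$, there is at most one. Indeed, the pool of a match meets $B(x)$ only in the two matched labels, and each label is in at most one match.

If $y\notin B(x)$, note that there are at most $b/2$ matches at $x$, and that they are determined by the colours of $B(x)$. Each of their pools contains $y$ with probability $1/(16r)$. So the expected count is at most $w\le1$.

Integrating the count against $P$ and against $\nu$ gives
$$\mathbb E\sum_{i,j}\pi_{ij}\le\bar m+w,\qquad \mathbb E\sum_{i,j}\nu(R_{ij}\times A_{ij})\le\beta .$$
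Moreover, $\sum_{i,j}|A_{ij}|=MK\le2K/w$. Sum (5), take expectations and apply Hölder's inequality. ∎

**End of the proof.** Take $x=X$ and $U=U_\theta(X)$. For each stage, let $\phi=\mathbb E\int_0^1\Phi\,d\theta$, evaluated at the end of the stage. By (1) and Lemma 12, $\mathbb E\,\mathcal E_k(T_k)$ is at most the sum of the $\phi$ over the stages.

A match with pool $A$ and classifier $g$ is faulty exactly when $\eta_{g(X)}(X)\le\theta<\max_{y\in A}\eta_y(X)$. Hence $\mathbb E\int_0^1F\,d\theta$ is the quantity bounded in Lemma 14. Also $\int_0^1\Phi\,d\theta\le\eta_B\le1$ at all times, and $(1-1/512)^\tau\le1/n$. Put $\epsilon=t^\gamma+\beta\ge1/n$. Iterating Lemma 13 gives
$$\phi\le\min\Big\{\bar m,\;C(\bar m+w)^{1-\gamma}(t/w)^\gamma+C\epsilon\Big\}. \tag{6}$$

*Stages with $l=0$.* Here $w=1$ and $\bar m\le1$, so $\phi\le C\epsilon$.

*Stages with $l>0$.* These follow the first acceptance stage, which has $l=0$, $b=r<2k$ and $|S|=\lceil k/2\rceil$. If $\theta\ge4/k$, then $|U_\theta|\le k/4$. In the first acceptance stage we then have $z=u$, and so $\Phi=|U_\theta\cap(B\setminus S)|$. All later bands lie inside this set $B\setminus S$. Splitting the integral $\eta_B=\int_0^1|U_\theta\cap B|\,d\theta$ at $\theta=4/k$, we find that every later stage satisfies
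$$\bar m\le4b/k+C\epsilon\le8w+C\epsilon,\qquad w\ge2/r\ge1/k .$$
If $w\le\epsilon$, then (6) gives $\phi\le\bar m\le C\epsilon$. Otherwise $\bar m\le Cw$, and (6) gives
$$\phi\le C\min\{w,\;w^{1-2\gamma}t^\gamma\}+C\epsilon .$$
For $\gamma\le1/2$, the minimum is at most $t^\gamma$. For $\gamma>1/2$, it is at most $k^{2\gamma-1}t^\gamma$. It is also at most $\sqrt t$, by the first term if $w\le\sqrt t$ and by the second otherwise.

Since $t^\gamma\le\psi_\gamma(k,t)$, summing over the stages yields
$$\mathbb E\,\mathcal E_k(T_k)\le C\log K\,(\psi_\gamma(k,t)+\beta).$$
Lemma 4 completes the proof, because $\psi_\gamma(j,t)\le2\psi_\gamma(k,t)$ for $j\le2k$. ∎

### Proof of Corollary 6

Superadditivity gives $d(a)\le d(K)/\lfloor K/a\rfloor\le2a\,d(K)/K$ for $a\le K$. For each $A$ and $m$, choose a learner within $\xi>0$ of the minimax risk. Replacing its predictions outside $A$ by a label of $A$ cannot increase its risk. Assumption 2 then holds with $\kappa=2d(K)/K$ and $\nu=\xi P$. Apply Theorem 5 and let $\xi\to0$. ∎

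### Proof of Theorem 7

**Construction.** Fix $k\le K/2$ and integers $N\ge1$ and $1\le j\le\max\{1,k/2\}$. To each of $N$ points $x_i$, attach a set $F_i$ of $k-j$ labels and $j$ disjoint pairs of other labels. Let $B_i$ be the union of these pairs. The unknown parameter selects one *active* label in each pair. At $x_i$, the label $Y$ is uniform on $F_i$ together with the $j$ active labels. At one further point $x_0$, we set $Y=1$.

Say that $x_i$ is *ambiguous* for $A$ if $A\cap F_i=\emptyset$ and $|A\cap B_i|\ge2$. Let $\mathrm{amb}(A)$ be the number of such points. Draw the sets and pairs uniformly, independently for each $i$. For $|A|=a$, a union bound over pairs of labels of $A$ shows that $x_i$ is ambiguous with probability
$$p_a\le\binom a2\Big(\frac{2j}K\Big)^2e^{-(a-2)(k-j)/K}\le2e\Big(\frac{aj}K\Big)^2e^{-ak/(2K)}\le\min\Big\{\frac{4aj^2}{Kk},\;\frac{12j^2}{k^2}\Big\}.$$
We have $\mathbb E\,e^{\mathrm{amb}(A)}\le e^{2Np_a}$ and $\sum_{a\ge1}K^aK^{-3a}\le1/8$. So, with probability at least $7/8$,
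$$\mathrm{amb}(A)\le2Np_{|A|}+3|A|\log K\quad\text{for all }A. \tag{7}$$
Fix a design satisfying (7).

**Classification.** At $x_i$, the learner repeats a label observed there, if there is one. Otherwise it predicts a label of $A\cap F_i$ if possible, and failing that a label of $A\cap B_i$ if possible. At $x_0$ it predicts $1$ if $1\in A$. Among points of positive probability, it can be suboptimal only at ambiguous points absent from the sample. If $\pi_i$ is the probability of $x_i$ in the subproblem, its expected excess risk is at most
$$\sum_{i\text{ ambiguous}}\pi_i(1-\pi_i)^m\le\mathrm{amb}(A)\min\{\max_i\pi_i,\;1/m\}. \tag{8}$$

**Ranking.** Give each $x_i$, $i\ge1$, the mass $\pi=\min\{1/N,k/(2n)\}$, and give the rest to $x_0$. Draw the active labels independently and uniformly. A given pair at $x_i$ is unobserved with probability at least $1-n\pi/k\ge1/2$.

If $u$ pairs are unobserved at $x_i$, the posterior mean of $\eta(x_i)$ has $k-u$ entries equal to $1/k$ and $2u$ entries equal to $1/(2k)$. Every $k$-list then has conditional expected error at least $u/(2k)$ there, while the optimal list has error zero. The minimax top-$k$ excess risk is thus at least
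$$\frac{N\pi j}{4k}=\min\Big\{\frac j{4k},\;\frac{Nj}{8n}\Big\}. \tag{9}$$

**Part (i).** Take $N=\lfloor\kappa Kk/(16j^2)\rfloor\ge\kappa Kk/(32j^2)$. By (7), $\mathrm{amb}(A)\le\kappa|A|$. So (8) gives Assumption 2 with $\gamma=1$, for every marginal on the design. Place the designs for the different values of $(k,j)$ on disjoint sets of points. Let $\mathcal P$ contain all the resulting distributions, each supported on one design, together with their subproblems.

By (9), the risk is at least $\min\{j/(4k),\,kt_0/(256j)\}$. The choice $j=\max\{1,\lfloor k\sqrt{t_0}/2\rfloor\}$ gives the claim.

**Part (ii).** Take $j=\lfloor kt_0^{1/4}/20\rfloor$ and $N=\lceil2n/k\rceil$, with the uniform marginal on $x_1,\dots,x_N$. Then $80\log K\le N\le6\kappa/t_0$, and (9) equals $j/(4k)\ge t_0^{1/4}/160$.

In the random design, a label belongs to $F_i$ with probability at least $1/5$. By Chernoff's bound, every label belongs to at least $N/10$ of the $F_i$, except with probability at most $Ke^{-N/40}\le1/K$. We may therefore require this together with (7). For $R=\mathcal X$ and $|A|=a$, we then have $\mathbb P\{Y\in A\}\ge a/(10k)$, and so $\pi_i\le10/N$. By (7) and (8), and since excess risks are at most one, the learner's expected excess risk is at most
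$$24N\frac{j^2}{k^2}\sqrt{\frac{10}{Nm}}+\min\Big\{1,\frac{3a\log K}m\Big\}\le\frac12\sqrt{\frac\kappa m}+\frac12\sqrt{\frac{\kappa a}m}\le\sqrt{\frac{\kappa a}m}.\qquad∎$$

### Proof of Theorem 9

**Superadditivity.** Take configurations attaining $D(K)$ and $D(K')$, on disjoint label sets. Translate them to opposite sides of the halfspace in $\mathcal G$, which then separates any label of the first from any label of the second. Thus $D(K+K')\ge D(K)+D(K')$. Since $D(2)\ge2$, it follows that $D(K)\ge K-1$. It also follows that $D(a)\le2aD(K)/K$ for $a\le K$.

**Lower bound.** Let the points $x_i$ and pairs $Q_i$ attain $N=D(K)$. Let $X$ be uniform on these points. At $x_i$, give the two labels of $Q_i$ the probabilities $(1\pm\zeta)/2$, in either order.

All $2^N$ such distributions lie in $\mathcal P(\mathcal G)$. Indeed, given $a\ne a'$, choose a labelling that takes the likelier of $a,a'$ at each point where $Q_i$ meets $\{a,a'\}$. This labelling is separable, and a function separating $a$ from $a'$ is the required $g$.

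Take $\zeta=\sqrt{N/(8n)}$. Two of these distributions that differ at one point have $n$-sample Kullback–Leibler divergence at most $4n\zeta^2/N=1/2$. Their total variation distance is therefore at most $1/2$. A wrong prediction at a point costs at least $\zeta/N$. Averaging over the $2^N$ distributions, as in Assouad's lemma, gives $\mathfrak C_n\ge\zeta/4$.

**Upper bounds.** We verify Assumption 2 for a transductive form of empirical risk minimization. Consider $m\le n$ examples from $Q=P_{R,A}$ and a query $X_{m+1}$. Let $H\subset A^{m+1}$ be the set of separable labellings of $X_1,\dots,X_{m+1}$. It almost surely contains the Bayes labelling $f^*$, because positive posteriors are not tied.

Natarajan's lemma states that a subset of $A^{m+1}$ of Natarajan dimension $d$ has at most $((m+1)|A|^2)^d$ elements (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). Since $K\le n+1$,
$$\log|H|\le\ell:=C|A|D(K)\log n/K .$$
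Draw independent fair bits $\xi_1,\dots,\xi_m$, and set $\xi_{m+1}=0$. Choose $\widehat f$ uniformly among the maximizers over $H$ of $\sum_i\xi_i\mathbb I\{f_i=Y_i\}$, and predict $\widehat f_{m+1}$.

For the analysis, let $\xi_{m+1}$ also be a fair bit, and condition on the inputs. Write $\bar\eta$ for the posterior under $Q$, and put
$$\Delta_i(f)=\bar\eta_{f_i^*}(X_i)-\bar\eta_{f_i}(X_i),\qquad Z_i(f)=\xi_i\big(\mathbb I\{Y_i=f^*_i\}-\mathbb I\{Y_i=f_i\}\big),\qquad \omega_i=Q(\Omega_h\mid X=X_i).$$
Then $\mathbb EZ_i=\Delta_i/2$ and $h\,\mathbb EZ_i^2\le(\Delta_i+h\omega_i)/2$. For the second bound with $f_i\ne f^*_i$, either $h(\bar\eta_{f^*_i}+\bar\eta_{f_i})\le\Delta_i$, or both labels contribute to $\omega_i$.

Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain, for each $f\in H$,
$$\mathbb E\exp\Big(\frac h2\sum_i\Big(\frac{\Delta_i(f)-h\omega_i}4-Z_i(f)\Big)\Big)\le1 .$$
Sum over $H$, apply Jensen's inequality, and use $\sum_iZ_i(\widehat f)\le0$. This gives
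$$\mathbb E\sum_i\Delta_i(\widehat f)\le h\sum_i\omega_i+8\ell/h .$$

After averaging over the inputs, all $m+1$ terms on the left have the same expectation. They are nonnegative, so conditioning on $\xi_{m+1}=0$ at most doubles it. The learner's expected excess risk is therefore at most
$$2hQ(\Omega_h)+\frac{16\ell}{hm}\qquad\text{for every }h\in(0,1].$$
This is Assumption 2 with $\gamma=1$, $\kappa=CD(K)\log n/(hK)$ and $\nu=2hP(\,\cdot\cap\Omega_h)$. Theorem 5 then gives (2).

Taking $h=\sqrt{\ell/m}$ when $\ell\le m$ bounds the excess risk by $18\sqrt{\ell/m}$, and this bound is trivial when $\ell>m$. So Assumption 2 also holds with $\gamma=1/2$, $\kappa=CD(K)\log n/K$ and $\nu=0$. Theorem 5 gives the remaining bound. ∎

### Proof of Proposition 11

**(a)** A labelling of increasing points is separable if and only if it has no alternating subsequence of length $j+2$. From a configuration attaining $D(K)$, choose labels from left to right, each different from the previous one. This shows that $D(K)\le\lambda_j(K)$. Conversely, take an extremal sequence $(y_i)$ and let $Q_i=\{y_{2i-1},y_{2i}\}$. Every labelling in $\prod_iQ_i$ is a subsequence of it, and hence separable.

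**(b)** The lower bound was shown in the proof of Theorem 9. For the upper bound we use a theorem of Edelsbrunner et al. (1990): any $K\ge3$ pairwise disjoint compact convex sets in the plane can be enclosed in $K$ convex polygons, one for each set, with disjoint interiors and at most $6K-9$ sides in total.

Apply it to slightly enlarged convex hulls of the classes of a separable labelling, using distant discs for empty classes. A labelling of $N$ points is then determined by $6K$ pairs, each consisting of a label and the trace of an open halfplane on the points. There are at most $2N^2$ traces. So $N=D(K)$ satisfies $2^N\le(2KN^2)^{6K}$, whence $N\le CK\log K$.

**(c)** Points with the same pair $Q_i$ are shattered by $\mathcal G$, so $D(K)\le4\binom K2$. For the lower bound, take
$$x_{ij}=(i,\,j,\,j^2-i^2),\qquad Q_{ij}=\{i,j\},\qquad 1\le i\le\lfloor K/2\rfloor<j\le K .$$
Two labels from the same half of $\mathcal Y$ are separated by the first or the second coordinate. For $a\le\lfloor K/2\rfloor<a'$, the function $(j-a')^2-(i-a)^2\pm\frac12$ is affine in $x_{ij}$. It is positive at $x_{aj}$ for $j\ne a'$, negative at $x_{ia'}$ for $i\ne a$, and has either prescribed sign at $x_{aa'}$. Every labelling in $\prod Q_{ij}$ is therefore separable. ∎
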